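# Limitations of Lazy Training for Every Polynomial Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-layer networks with $N$ neurons and activation $u^k$, $k\ge3$, trained on a homogeneous polynomial of degree $k$ in $d$ Gaussian variables. Let $\rho<1$ be the limiting ratio of the number $Nd$ of weights to the dimension of the space of such polynomials. The neural tangent model misses at least a fraction $1-\rho$ of the harmonic part of the target. We prove that one-pass SGD on the network, from a suitable random initialization that does not depend on the target, misses at most a fraction $(1-c_k\rho)(1-\rho)$, *for every target*. The gap has order $\rho(1-\rho)$, and no training method achieves a larger order for all targets. Ghorbani, Mei, Misiakiewicz and Montanari proved a separation for $k=2$ and $N<d$, with a gap that vanishes for some targets. Our result extends it to widths of order $d^{k-1}$ and makes it uniform in the target.

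## 1 Introduction

We observe i.i.d. pairs $(x_i,f_*(x_i))$ with $x_i\sim\mathsf N(0,I_d)$. The risk of a predictor $f$ is $\|f_*-f\|^2$, where $\|\cdot\|$ is the $L^2$ norm of the Gaussian measure. We compare two-layer networks with their random features and neural tangent linearizations:

$$
\begin{aligned}
\mathcal F_{\mathsf{NN},N}&=\Big\{c+\sum_{i\le N}a_i\sigma(\langle w_i,x\rangle):\ c,a_i\in\mathbb R,\ w_i\in\mathbb R^d\Big\},\\
\mathcal F_{\mathsf{RF},N}(W)&=\Big\{\sum_{i\le N}a_i\sigma(\langle w_i,x\rangle):\ a_i\in\mathbb R\Big\},\\
\mathcal F_{\mathsf{NT},N}(W)&=\Big\{c+\sum_{i\le N}\sigma'(\langle w_i,x\rangle)\langle b_i,x\rangle:\ c\in\mathbb R,\ b_i\in\mathbb R^d\Big\}.
\end{aligned}
$$

In the last two classes $W=(w_1,\dots,w_N)$ is random and is not trained. Their minimum risks are denoted by $R_{\mathsf{RF},N}(f_*)$ and $R_{\mathsf{NT},N}(f_*)$.

Ghorbani, Mei, Misiakiewicz and Montanari [GMMM19] carried out this comparison for $\sigma(u)=u^2$ and $f_*(x)=b_0+\langle x,Bx\rangle$ with $B\succeq0$. For $N<d$, SGD finds the top $N$ eigendirections of $B$, whereas $\mathsf{NT}$ uses $N$ random directions. This separation has two limitations.

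- It concerns only networks with fewer neurons than input dimensions. The authors expected higher-degree polynomials to give a separation for $N>d$.
- It depends on the target. For $B\propto I_d$ the two limiting risks are equal.

Separations for $N>d$ have since been proved for targets with special structure, such as low rank or dependence on few directions. This leaves the following question.

> *Does training beat linearization at the same width when nothing is assumed about the target except its degree?*

### 1.1 Summary of main results

The answer is yes in every degree $k\ge3$. Let $\mathcal S_k$ be the space of homogeneous polynomials (forms) of degree $k$, and let $D=\dim\mathcal S_k$. We take $N,d\to\infty$ with

$$Nd/D\to\rho\in(0,1),\qquad\text{that is,}\qquad N\sim\rho\,d^{k-1}/k!.\tag{1}$$

For $\sigma(u)=u^k$ and every harmonic $f_*\in\mathcal S_k$ of unit norm, up to vanishing errors,

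$$R_{\mathsf{RF}}=1,\qquad R_{\mathsf{NT}}=1-\rho,\qquad R_{\mathsf{NN}}\le(1-c_k\rho)(1-\rho).$$

Here $R_{\mathsf{NN}}$ is the risk reached by SGD, and $c_k>0$ depends only on $k$. The inequality $R_{\mathsf{NN}}\le(1-c_k\rho)R_{\mathsf{NT}}$ holds for non-harmonic targets too, and for any activation in the $\mathsf{NT}$ model. For a typical target, even the best network improves on $\mathsf{NT}$ by only $O_k(\rho(1-\rho))$.

The proof has three ingredients.

*Most neurons can be trained lazily at no cost.* The usual way to start a network at the zero function is to duplicate its neurons, which halves the tangent space. For $k\ge3$ we use cancelling blocks that lose only a vanishing fraction of it.

*The other neurons find principal directions.* They start in clusters. Each cluster computes the leading singular vectors of one matrix slice of the coefficient tensor of $f_*$.

*Slices cannot have flat spectrum.* A single symmetric matrix can have all its singular values equal. The random slices of a symmetric tensor of order at least three cannot, even approximately. Principal directions are therefore better than random ones for every target.

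We use the same SGD and the same order of limits as [GMMM19], and likewise give no bound on the training time. Their theorem allows any absolutely continuous initialization and proves convergence to a global minimum. Ours uses a particular initialization, with dependent neurons at widely separated scales. We make no claim about i.i.d. Gaussian initialization or about global optimality.

### 1.2 Further related work

The approximation limits of linearized networks at polynomial widths were established in [GMMM21]. Sharp asymptotics are known for random features regression [HLM24] and for the tangent kernel spectrum in the quadratic scaling [BP25]. Proposition 1 below is a standard dimension count, and we do not claim it as new.

The closest work on trained networks is by Wang, Wu, Lee, Ma and Ge [WWL+20]. They show that lazy training needs $\Omega(d^{k-1})$ neurons, while a modified gradient descent fits rank-$r$ tensors with $O(r^{2.5k}\log d)$ neurons at fixed accuracy. They also exhibit spurious local minima for $k\ge3$, so the strict saddle argument of [GMMM19] does not extend. Other separations assume orthogonal teacher neurons [LMZ20, RNWL25] or few relevant directions [DLS22, ABM23]. The quadratic case is analyzed further in [BEVW25, MBB26]. To our knowledge, no earlier result gives a separation at equal width for all targets of a given degree, or for a uniformly random one when $k\ge3$.

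We borrow several tools. Lemma 2 is due to Blomenhofer and Casarotti [BC23], who build on work of Ådlandsvik and Nenashev. Buczyński and Michałek [BM26] use decompositions of zero with large tangent spaces to bound the maximal rank of three-way tensors, and our cancelling blocks are in the same spirit. The clusters resemble the border rank expansions of [CW90]. We also use the lazy scaling of [COB19] and the subspace version of Oja's flow [Oja82].

## 2 Main results: polynomials of degree at least three

Fix $k\ge3$ and assume (1). Let $\mathcal H\subset\mathcal S_k$ be the space of harmonic forms, and $P_{\mathcal H}$ the orthogonal projection onto it. Note that $\dim\mathcal H=(1-O(d^{-2}))D$. Unless stated otherwise, $f_*=f_{*,d}\in\mathcal S_k$ is an arbitrary sequence with $\|f_*\|\le1$. We write $o_{d,\mathbb P}(1)$ for a quantity that tends to zero in probability. A law of $W$ is *rotation invariant* if it is preserved by $W\mapsto OW$ for all $O\in SO(d)$.

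### 2.1 Random features and neural tangent

**Proposition 1.** *Let $W$ have a rotation invariant law, and let $\sigma$ be any activation for which the features are square integrable. Then*

$$R_{\mathsf{RF},N}(f_*)\ge\|P_{\mathcal H}f_*\|^2-o_{d,\mathbb P}(1),\qquad R_{\mathsf{NT},N}(f_*)\ge(1-\rho)\|P_{\mathcal H}f_*\|^2-o_{d,\mathbb P}(1).$$

*Both are equalities if $f_*\in\mathcal H$, $\sigma(u)=u^k$ and the $w_i$ are i.i.d. $\mathsf N(0,I_d/d)$.*

### 2.2 Neural network

Let $\sigma(u)=u^k$. We fix second-layer weights $a\in\mathbb R^N$ and train the first layer of

$$\hat f(x;W)=\sum_{i\le N}a_i\langle w_i,x\rangle^k .$$

Each step of SGD uses a fresh sample, and all neurons share one step size:

$$W_{\ell+1}=W_\ell-\varepsilon\nabla_W\big(f_*(x_\ell)-\hat f(x_\ell;W_\ell)\big)^2 .$$

Let $R_{\mathsf{NN},N}(f_*;\ell,\varepsilon)$ be the risk after $\ell$ steps. Let $R_{\mathsf{NN},N}(f_*;\infty)$ be the limit of the nonincreasing risk along the gradient flow started at $W_0$. As $\varepsilon\to0$, SGD converges in probability to gradient flow on bounded time intervals (see [Kur70] and [GMMM19, Appendix B.3]). Hence, for every $\delta>0$,

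$$\lim_{t\to\infty}\limsup_{\varepsilon\to0}\ \mathbb P\big(|R_{\mathsf{NN},N}(f_*;\lfloor t/\varepsilon\rfloor,\varepsilon)-R_{\mathsf{NN},N}(f_*;\infty)|\ge\delta\big)=0 .$$

**Theorem 1.** *For every $k\ge3$ there is $c_k>0$ with the following property. Under (1), there exist $a\in\mathbb R^N$ and an absolutely continuous, rotation invariant law for $W_0$, neither depending on the target, such that every sequence $f_*\in\mathcal S_k$ with $\|f_*\|\le1$ satisfies*

$$R_{\mathsf{NN},N}(f_*;\infty)\le(1-c_k\rho)(1-\rho)\|P_{\mathcal H}f_*\|^2+o_{d,\mathbb P}(1).$$

*Consequently, for every $\mathsf{NT}$ model covered by Proposition 1,*

$$R_{\mathsf{NN},N}(f_*;\infty)\le(1-c_k\rho)\,R_{\mathsf{NT},N}(f_*)+o_{d,\mathbb P}(1).$$

In particular, the network beats the linearization at its own initialization. If the neurons have biases, both statements hold for all polynomials of degree at most $k$ (Remark 1).

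Uniformity in the target comes from the next proposition. For a symmetric matrix $X$, define

$$\|X\|_\circ=\min_{\mu\in\mathbb R}\|X-\mu I\|_*,$$

where $\|\cdot\|_*$ is the nuclear norm.

**Proposition 2.** *There are absolute constants $c_0,n_0>0$ such that the following holds. Let $T$ be a symmetric tensor of order three on $\mathbb R^n$, $n\ge n_0$. Let $A=T(g,\cdot,\cdot)$, where $g$ is standard Gaussian or uniform on the sphere. Then*

$$\mathbb E\|A^2\|_\circ\ge c_0\,\mathbb E\operatorname{Tr}(A^2).$$

### 2.3 Optimality of the gap

**Theorem 2.** *Let $\sigma(u)=u^k$, and let $f_*$ be uniform on the unit sphere of $\mathcal H$. There is $C_k<\infty$ such that*

$$\inf_{f\in\mathcal F_{\mathsf{NN},N}}\|f_*-f\|^2\ge1-C_k\rho-o_{d,\mathbb P}(1).$$

For these targets, the gap between $\mathsf{NT}$ with Gaussian weights and the best network is asymptotically at most

$$\min(C_k\rho,\,1-\rho)\le(C_k+1)\rho(1-\rho).$$

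Thus the smallest gap over unit harmonic targets has order exactly $\rho(1-\rho)$, and SGD attains this order.

## References

- [ABM23] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT 2023.
- [BC23] A. T. Blomenhofer, A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335.
- [BEVW25] G. Ben Arous, M. A. Erdogdu, N. M. Vural, D. Wu. Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws. 2025.
- [BM26] J. Buczyński, M. Michałek. The asymptotics of maximal rank of three-way tensors. arXiv:2611.34052.
- [BP25] L. Benigni, E. Paquette. Eigenvalue distribution of the neural tangent kernel in the quadratic scaling. arXiv:2508.20036.
- [Buc01] A. Buchholz. Operator Khintchine inequality in non-commutative probability. Math. Ann. 319, 2001.
- [COB19] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.
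- [CW90] D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. J. Symbolic Comput. 9, 1990.
- [DLS22] A. Damian, J. D. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT 2022.
- [GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Mach. Learn. 18, 1995.
- [GMMM19] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Limitations of lazy training of two-layers neural networks. arXiv:1906.08899.
- [GMMM21] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist. 49, 2021.
- [Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A 69, 1995.
- [HLM24] H. Hu, Y. M. Lu, T. Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160.
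- [Kur70] T. G. Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. J. Appl. Probab. 7, 1970.
- [LMZ20] Y. Li, T. Ma, H. R. Zhang. Learning over-parametrized two-layer neural networks beyond NTK. COLT 2020.
- [MBB26] S. Martin, G. Biroli, F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483.
- [Mec19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.
- [Oja82] E. Oja. A simplified neuron model as a principal component analyzer. J. Math. Biol. 15, 1982.
- [RNWL25] Y. Ren, E. Nichani, D. Wu, J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. 2025.
- [Wac80] K. W. Wachter. The limiting empirical measure of multiple discriminant ratios. Ann. Statist. 8, 1980.
- [WWL+20] X. Wang, C. Wu, J. D. Lee, T. Ma, R. Ge. Beyond lazy training for over-parameterized tensor decomposition. arXiv:2010.11356.

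## Appendix A. Technical background

### A.1 Notations

For $I\subset[d]$, let $\mathcal S_j(I)$ be the space of forms of degree $j$ in the variables $(x_i)_{i\in I}$, and let $\mathcal S_j=\mathcal S_j([d])$. We identify $w\in\mathbb R^d$ with the linear form $\langle w,x\rangle$. A product of spaces of forms means the span of the products. For $K\subset[d]$, put $x^K=\prod_{i\in K}x_i$ and $z_K=\sum_{i\in K}x_i$.

Let $\mathcal N_j\subset\mathcal S_j$ be the span of the monomials that are not squarefree. Then $\dim\mathcal N_j=O(d^{j-1})$, and $z_K^j\equiv j!\,x^K \pmod{\mathcal N_j}$ when $|K|=j$. The squarefree monomials of degree $k$ are harmonic, orthonormal, and orthogonal to $\mathcal N_k$.

The function $\|\cdot\|_\circ$ is a seminorm, and the minimum defining it is attained at a median eigenvalue. For an $n\times n$ matrix $X$,

$$\big\|X-\tfrac1n\operatorname{Tr}(X)I\big\|_*\le2\|X\|_\circ .\tag{2}$$

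If $n$ is even, the largest $n/2$ eigenvalues of $X$ sum to $\frac12(\operatorname{Tr}X+\|X\|_\circ)$.

### A.2 Random rotations

Let $O$ be Haar distributed on $SO(d)$, and write $f_O(x)=f(Ox)$.

**Lemma 1.** *Let $f$ be a polynomial of degree at most $k$ with $\|f\|\le1$, and set $s=\|P_{\mathcal H}f\|^2/\dim\mathcal H$.*

*(a) For every closed subspace $\mathcal V\subset L^2$, we have $\mathbb E\|P_{\mathcal V}f_O\|^2\ge s\operatorname{Tr}(P_{\mathcal V}P_{\mathcal H})$. Equality holds if $f\in\mathcal H$ or $\mathcal V\subset\mathcal H$.*

*(b) For every set $X\subset L^2$ containing $0$, the variance of $\operatorname{dist}(f_O,X)^2$ is $O_k(1/d)$.*

*Proof.* The representation $\mathcal H$ is irreducible and occurs once among the polynomials of degree at most $k$. By Schur's lemma, $\mathbb E[f_O\otimes f_O]$ is $sP_{\mathcal H}$ plus a positive semidefinite operator on $\mathcal H^\perp$. This gives (a).

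A rotation acts on the $j$-th Hermite component by its $j$-th tensor power, so $\|f_O-f_{O'}\|\le k\|O-O'\|_F$. Hence $\operatorname{dist}(f_O,X)^2$ is $2k$-Lipschitz in $O$. A $1$-Lipschitz function on $SO(d)$ has variance $O(1/d)$ [Mec19, Chapter 5], which gives (b). ∎

### A.3 Sums of generic translates

Let $G$ be a product of real general linear groups acting on disjoint sets of variables $I_1,I_2,\dots$. Then $G$ acts irreducibly on $\mathcal V=\mathcal S_{j_1}(I_1)\mathcal S_{j_2}(I_2)\cdots$. We include the proof of the following version of [BC23, Theorem 3.4].

**Lemma 2.** *Let $E,\mathcal N\subset\mathcal V$ be subspaces with $n=\dim E\ge1$. For almost every $(g_1,\dots,g_J)\in G^J$:*

*(a) $\sum_jg_jE=\mathcal V$ if $J\ge\dim\mathcal V/n+n$;*

*(b) the sum $\mathcal N+\sum_jg_jE$ is direct if $J\le\dim\mathcal V/n-n-\dim\mathcal N$.*

*Proof.* Let $g_0,g_1,\dots$ have independent Gaussian entries, and put $E_j=g_jE$. The number $\alpha_J=\dim(E_0\cap(E_1+\dots+E_J))$ is almost surely constant, and is nondecreasing in $J$.

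Suppose that $0<\alpha_J=\alpha_{J+1}$. Exchanging one summand at a time shows that $E_0\cap(E_1+\dots+E_J)$ lies in $\Lambda=E_{J+1}+\dots+E_{2J}$, which is independent of it. By Fubini's theorem, the subspace $\{v:\mathbb P(v\in\Lambda)=1\}$ is nonzero. It is $G$-invariant, because the laws of $g\Lambda$ and $\Lambda$ have the same null sets. Hence $\Lambda=\mathcal V$ almost surely.

Let $J_0$ be the first index with $\alpha_{J_0}>0$. A sum of $J_0$ translates is direct. Since $\alpha_J\le n$, two consecutive values among $\alpha_{J_0},\dots,\alpha_{J_0+n}$ coincide, so $J_0+n$ translates span $\mathcal V$. Thus $\dim\mathcal V/n-n\le J_0\le\dim\mathcal V/n$. This proves (a), and (b) for $\mathcal N=0$.

For general $\mathcal N$, take $J+\dim\mathcal N$ translates in direct sum. Go through them in order, discarding any that meets nontrivially the sum of $\mathcal N$ and those already kept. Each discard yields a vector of $\mathcal N$ whose last nonzero component is in the discarded translate. These vectors are independent, so at least $J$ translates are kept. Directness is the nonvanishing of a minor, so one example gives it almost everywhere. ∎

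### A.4 Two time scales

The next lemma is a special case of Tikhonov's theorem. In it, $h$, $L_\kappa$ and the initial conditions may depend continuously on a parameter in a compact set. The hypotheses and the conclusion are then uniform in that parameter.

**Lemma 3.** *Let $L(\theta,B)=\|h(\theta)-\Gamma(\theta)B\|^2$, with $h$ and $\Gamma$ polynomial, and let $\bar L(\theta)=\min_BL(\theta,B)$. Suppose that the gradient flow $\bar\theta_t$ of $\bar L$ stays, up to time $t_1>0$, in a compact set on which $\Gamma$ is injective. Let $L_\kappa$ be smooth, with $L_\kappa\to L$ in $C^1$ on compact sets as $\kappa\to\infty$. Then the solution of*

$$\dot\theta=-\nabla_\theta L_\kappa,\qquad\dot B=-\kappa\nabla_BL_\kappa,\qquad(\theta_0,B_0)=(\bar\theta_0,0)$$

*satisfies $L_\kappa(\theta_{t_1},B_{t_1})\to\bar L(\bar\theta_{t_1})$.*

*Proof.* Let $B_*(\theta)$ be the minimizer and $\Delta=B-B_*(\theta)$. Stop the dynamics when $\theta$ leaves a small neighborhood of the compact set, or when $|\Delta|$ reaches $|\Delta_0|+1$. Before this time $\dot\theta$ is bounded, and $\nabla_BL=2\Gamma^{\mathsf T}\Gamma\Delta$ with $2\Gamma^{\mathsf T}\Gamma\succeq cI$ for some $c>0$. Therefore

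$$\tfrac{d}{dt}|\Delta|\le-c\kappa|\Delta|+o(\kappa),\qquad\text{so}\qquad|\Delta_t|\le|\Delta_0|e^{-c\kappa t}+o(1).$$

Since $\nabla\bar L(\theta)=\nabla_\theta L(\theta,B_*(\theta))$, we have $\dot\theta=-\nabla\bar L(\theta)+O(|\Delta|)+o(1)$. Gronwall's inequality gives $\sup_t|\theta_t-\bar\theta_t|\to0$. For large $\kappa$ the dynamics is therefore not stopped before $t_1$, and the claim follows. ∎

## Appendix B. Proofs for polynomials of degree at least three

Throughout, $s=\|P_{\mathcal H}f_*\|^2/\dim\mathcal H$. Replacing $W$ by $OW$ is equivalent to replacing $f_*$ by $(f_*)_O$, both for the linear models and for gradient flow.

### B.1 Linearized models: proof of Proposition 1

By rotation invariance, we may condition on $W$ and rotate the target. For a finite-dimensional space $\mathcal F$, Lemma 1(a) gives

$$\mathbb E\operatorname{dist}((f_*)_O,\mathcal F)^2\ge s(\dim\mathcal H-\dim\mathcal F).$$

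The two models have dimensions at most $N=o(D)$ and $Nd+1$. Lemma 1(b) now gives the lower bounds.

Now let $f_*\in\mathcal H$. The upper bound for $\mathsf{RF}$ is trivial. For $\mathsf{NT}$, Lemma 2(b) with $E=x_1^{k-1}\mathcal S_1$ shows that $\sum_iw_i^{k-1}\mathcal S_1$ has dimension $Nd$ almost surely, for large $d$. Apply Lemma 1(a) to its orthogonal complement in $\mathcal S_k$. The mean risk is at most $s(D-Nd)$, and Lemma 1(b) concludes the proof. ∎

### B.2 Neural Network model: proof of Theorem 1

#### B.2.1 Null configurations

A finite family $(a_i,w_i)$ with all $a_i\ne0$ is a *null configuration* if $\sum_ia_iw_i^k=0$. Its *span* is $\mathcal Y=\operatorname{span}(w_i^{k-1})$. Its *tangent space* is $\mathcal Y\mathcal S_1$, the range of the differential of $W\mapsto\sum_ia_iw_i^k$. Unions and linear images of null configurations are null. The simplest example is a *pair* $\{(1,w),(-1,w)\}$.

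We now define a more efficient example. Set $p=\lfloor\log d\rfloor$ and $M=(p+2)^{k-1}$, so that $M\sim p^{k-1}$. Take $k-1$ disjoint sets of $p$ variables. Let $V_r$ be the span of the $r$-th set. Let $X_r\subset V_r$ consist of these $p$ variables, the negative of their sum, and $0$. Put $c(0)=-(p+1)$ and $c(v)=1$ otherwise. A *block* consists of the $M$ neurons

$$w=v_1+\dots+v_{k-1},\qquad a=c(v_1)\cdots c(v_{k-1}),\qquad v_r\in X_r .$$

**Lemma 4.** *A block is null, and its span contains $V_1\cdots V_{k-1}$.*

*Proof.* The sum $\sum aw^k$ is a linear combination of the products

$$\prod_{r<k}\Big(\sum_{v\in X_r}c(v)v^{j_r}\Big),\qquad j_1+\dots+j_{k-1}=k.$$

Since $k<2(k-1)$, some $j_r$ is $0$ or $1$, and that factor vanishes. The second claim follows from $0\in X_r$ and the identity

$$\sum_{R\subset[k-1]}(-1)^{k-1-|R|}\Big(\sum_{r\in R}v_r\Big)^{k-1}=(k-1)!\,v_1\cdots v_{k-1}.\qquad∎$$

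Below, Lemma 2 is always applied with $n\le Md$ and $\dim\mathcal N=O(d^{k-2})$. Its correction terms then amount to $M(n+\dim\mathcal N)=o(d^{k-1})$ neurons, because $k\ge3$.

#### B.2.2 The passive neurons

Let $\beta>0$ be a small constant depending only on $k$. Partition $[d]$ into sets $I_0,I_1,I_2,I_3$ of sizes $d_0,d_1,d_2,d_3$, where

$$d_1=2q,\quad q=\lfloor\beta d/2\rfloor,\qquad d_2=\lfloor\beta^2d\rfloor,\qquad d_3=3\lfloor\beta^2\rho(1-\rho)d/3\rfloor .$$

Thus $d_0\ge(1-3\beta)d$. Split $I_3=I_3'\sqcup I_3''$ with $|I_3'|=d_3/3$. The *type* of a monomial is the list of its degrees in $(I_0,I_1,I_2,I_3)$.

Let $\mathcal K$ be the family of sets consisting of $k-3$ elements of $I_2$ and one element of $I_3'$. The *active monomials* are the $x^Kx_ix_j$ with $K\in\mathcal K$, $i\in I_1$, $j\in I_0$. We reserve $q$ *active neurons* for each $K$. Their total number $N_1=q|\mathcal K|$ satisfies

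$$\frac{N_1}{N}\to\binom k3\beta^{2k-3}(1-\rho).\tag{3}$$

The other neurons are *passive*.

**Lemma 5.** *For small $\beta$ and large $d$, there is a sequence of null configurations with at most $N-N_1$ neurons whose tangent spaces $\mathcal L_m$ converge, as $m\to\infty$, to a subspace $\mathcal L\subset\mathcal S_k$ such that:*

*(i) $\mathcal L$ contains $\mathcal N_k$, $\,x^K\mathcal S_2(I_1)$ and $x^K\mathcal S_1(I_2\cup I_3)\mathcal S_1$ for every $K\in\mathcal K$;*

*(ii) $\mathcal L$ is orthogonal to all active monomials;*

*(iii) $\dim\mathcal L\ge(N-N_1-19\beta N_1)d-o(d^k)$.*

*Proof.* The configuration consists of three groups.

**Step 1. Pairs.** The space $\mathcal N_{k-1}$ has a basis of powers $w^{k-1}$, with each $w$ involving at most $k-2$ variables. Place a pair at each such $w$. These $O(d^{k-2})$ neurons have tangent space $\mathcal N_{k-1}\mathcal S_1=\mathcal N_k$.

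Also place a pair at $z_K+x_j$ for each $K\in\mathcal K$ and $j\in(I_2\cup I_3)\setminus K$. Modulo $\mathcal N_k$, its tangent space is $x^Kx_j\mathcal S_1$. In total, this step uses at most $(8\beta+o(1))N_1$ neurons.

**Step 2. Blocks that absorb $x^K\mathcal S_2(I_1)$.** Take a block with

$$V_1\subset\mathcal S_1(I_1),\qquad V_2,\dots,V_{k-2}\subset\mathcal S_1(I_2),\qquad V_{k-1}\subset\mathcal S_1(I_3'').$$

We use $J=\lfloor3.5N_1/M\rfloor$ images of it under elements $g_j\in GL(\mathbb R^{I_1})\times GL(\mathbb R^{I_2})\times GL(\mathbb R^{I_3})$. Consider the spaces

$$
\begin{aligned}
\mathcal V_2&=\mathcal S_2(I_1)\mathcal S_{k-3}(I_2)\mathcal S_1(I_3),&\dim\mathcal V_2&\sim3N_1d_1,\\
\mathcal V_1&=\mathcal S_1(I_1)\mathcal S_{k-3}(I_2)\mathcal S_1(I_3''),&\dim\mathcal V_1&\sim4N_1 .
\end{aligned}
$$

The tangent space of the block contains $V_1\cdots V_{k-1}\mathcal S_1(I_1)$, a subspace of $\mathcal V_2$ of dimension $(1-o(1))Md_1$. Since $3.5>3$, Lemma 2(a) gives:

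> (G1) For almost every $(g_j)$, the tangent space of this group contains $\mathcal V_2$.

Let $\mathcal Y'\subset\mathcal V_1$ be the coordinate projection of the span of the block onto the monomials of type $(0,1,k-3,1)$. This projection commutes with every $g_j$, and $\dim\mathcal Y'\sim M$ by Lemma 4. Since $3.5<4$, Lemma 2(b) gives:

> (S1) There is a tuple $(g_j^*)$ preserving $\mathcal V_1$ for which the sum $\mathcal N_{k-1}+\sum_jg_j^*\mathcal Y'$ is direct.

**Step 3. The remaining blocks.** Take a block in the variables $I_0$, with span $\mathcal Y$. We use $J'$ images of it under elements $h_j\in GL(\mathbb R^{I_3^c})$, with $J'$ as large as the budget of $N-N_1$ neurons allows. Then

$$N\ge J'M\ge N-(4.5+8\beta)N_1-o(d^{k-1}),$$

and the right side is positive by (3).

The space $\mathcal Y\mathcal S_1(I_3^c)$ has dimension $(1-o(1))M(d-d_3)$. Moreover,

$$(1-d_3/d)^{k-1}\ge1-k\beta^2(1-\rho)>\rho .$$

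Lemma 2(b), applied in $\mathcal S_k(I_3^c)$, therefore gives:

> (G2) For almost every $(h_j)$, the sum $\sum_j(h_j\mathcal Y)\mathcal S_1(I_3^c)$ is direct.

For small $\beta$ we have $\dim\mathcal S_{k-1}(I_0)\ge2N$. Lemma 2(b), applied in this space, gives:

> (S2) There is a tuple $(h_j^*)$ preserving $\mathcal S_1(I_0)$ for which the sum $\mathcal N_{k-1}+\sum_jh_j^*\mathcal Y$ is direct.

**Step 4. Passing to the limit.** Choose a sequence of tuples that satisfy (G1) and (G2) and converge to $(g^*,h^*)$. Let $\mathcal L_m$ be the tangent space of the whole configuration at the $m$-th tuple. Along a subsequence, $\mathcal L_m$ converges to some $\mathcal L$ in a Grassmannian. Property (i) holds for each $\mathcal L_m$ by Step 1 and (G1), so it holds for $\mathcal L$.

Let $\Pi$ be the projection onto the squarefree monomials of types $(1,1,k-3,1)$ and $(k-1,0,0,1)$. It annihilates the tangent spaces from Step 1. The neurons of Step 2 do not involve $I_0$, and those of Step 3 do not involve $I_3$. Hence $\Pi\mathcal L_m$ is spanned by

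$$\Pi\big((g_jy')x_i\big),\ \ i\in I_0,\qquad\text{and}\qquad\Pi\big((h_jy)x_i\big),\ \ i\in I_3,\tag{4}$$

where $y'$ and $y$ range over bases of $\mathcal Y'$ and $\mathcal Y$.

At $(g^*,h^*)$ the two families in (4) have different types, and each is linearly independent by (S1) and (S2). No active monomial occurs in them there: the first family does not involve $I_3'$, and the second does not involve $I_1$. By independence, $\Pi\mathcal L_m$ converges to the span of these limiting vectors. This proves (ii).

Finally, the space in (G2) lies in $\mathcal L_m\cap\ker\Pi$, and the vectors (4) are independent for large $m$. Therefore

$$\dim\mathcal L\ge(1-o(1))\big(J'M(d-d_3)+JMd_0+J'Md_3\big).$$

Substituting the bounds on $J'M$, $JM$ and $d_0$ gives (iii). ∎

#### B.2.3 Dynamics

Let $Q$ and $Q_m$ be the projections onto the orthogonal complements of $\mathcal L$ and $\mathcal L_m$ in $\mathcal S_k$. For $f\in\mathcal S_k$, let $C_K\in\mathbb R^{I_1\times I_0}$ be the matrix of coefficients of the active monomials $x^Kx_ix_j$ in $f$. Put $\Sigma_K=C_KC_K^{\mathsf T}$ and

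$$\bar L_*(f)=\|Qf\|^2-\sum_{K\in\mathcal K}\sum_{l\le q}\lambda_l(\Sigma_K),\tag{5}$$

with eigenvalues in decreasing order. By Lemma 5(ii) and the Eckart–Young theorem, $\bar L_*(f)$ is the squared distance from $f$ to the set

$$\mathcal L+\Big\{\sum_Kx^K\langle x_{I_1},Z_Kx_{I_0}\rangle:\ \operatorname{rank}Z_K\le q\Big\}.\tag{6}$$

**Lemma 6.** *Fix $d$ as in Lemma 5, and let $\xi>0$. There exist $a\in\mathbb R^N$ and an absolutely continuous law for $W_0$ such that, for all $f\in\mathcal S_k$ with $\|f\|\le1$,*

$$\mathbb E\big(R_{\mathsf{NN},N}(f;\infty)-\bar L_*(f)\big)_+\le5\xi .$$

*Proof.* Let $U_K^0\in\mathbb R^{I_1\times q}$, $K\in\mathcal K$, be independent uniformly random orthonormal frames. The parameter $(f,(U_K^0))$ ranges over a compact set. Each choice below is made uniformly over this set, with all earlier choices held fixed.

**Step 1. The reduced flow.** Let $P_U$ denote the projection onto the column space of $U$, and set

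$$\bar L(U)=\|Qf\|^2-\sum_K\operatorname{Tr}(P_{U_K}\Sigma_K).$$

The gradient flow of $\bar L$ from $U^0$ preserves $U_K^{\mathsf T}U_K=I$ and reads

$$\dot U_K=2(I-U_KU_K^{\mathsf T})\Sigma_KU_K .$$

Thus $U_K(t)$ has the same column space as $e^{2t\Sigma_K}U_K^0$. Almost surely, the top $q\times q$ block of $U_K^0$ in an ordered eigenbasis of $\Sigma_K$ is invertible. It follows that $\bar L(U(t))\downarrow\bar L_*(f)$, also when there are repeated eigenvalues.

Both $\mathbb E\bar L(U(t))$ and $\bar L_*$ are continuous in $f$. By Dini's theorem, there is $t_1>0$ with $\mathbb E\bar L(U(t_1))\le\bar L_*(f)+\xi$ for all $\|f\|\le1$.

**Step 2. The active neurons.** For $K\in\mathcal K$ and $l\le q$, take a neuron with second-layer weight $\tau^{-5}/k!$. Write its first-layer weight as

$$w_{K,l}=z_K+\tau^2u_{K,l}+\tau^3b_{K,l},\qquad u_{K,l}\in\mathcal S_1(I_0^c),\quad b_{K,l}\in\mathcal S_1(I_0).$$

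This is a change of coordinates and imposes no constraint on $w_{K,l}$. Initialize $b_{K,l}$ at $0$, and $u_{K,l}$ at the $l$-th column of $U_K^0$.

Since $|K|=k-2$, the terms of $w^k$ divisible by $z_K^{k-1}$ lie in $\mathcal N_k$. Therefore

$$\frac{\tau^{-5}}{k!}w^k\equiv\frac1{2\tau}x^Ku^2+x^Kub+O(\tau)\pmod{\mathcal N_k},$$

where the remainder is $\tau$ times a polynomial in $(\tau,u,b)$. Let $\bar u$ be the part of $u$ in the variables $I_1$. By Lemma 5(i), $Q$ annihilates $x^Ku^2$ and $x^K(u-\bar u)b$. By Lemma 5(ii), it fixes $x^K\bar ub$.

Let $F_1$ be the total output of the active neurons. As $\tau\to0$,

$$\|Q(f-F_1)\|^2\ \longrightarrow\ \Big\|Qf-\sum_{K,l}x^K\bar u_{K,l}b_{K,l}\Big\|^2$$

in $C^1$ on compact sets of $(u,b)$. The minimum of the limit over $b$ is $\bar L(U)$, where $U_K$ has columns $\bar u_{K,l}$. The linear map acting on $b$ is injective whenever all the $U_K$ have full rank.

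Gradient flow in the weights $w_{K,l}$ reads $\dot u=-\tau^{-4}\nabla_u$, $\dot b=-\tau^{-6}\nabla_b$. After a change of time, Lemma 3 applies with $\kappa=\tau^{-2}$. Fix $\tau$ so small that the gradient flow of $\|Q(f-F_1)\|^2$ has value at most $\bar L(U(t_1))+\xi$ at time $t_2=\tau^4t_1$.

**Step 3. Replacing $Q$ by $Q_m$.** We have $Q_m\to Q$. By continuous dependence of flows on parameters, we can fix $m$ so that this replacement changes the value at time $t_2$ by at most $\xi$.

**Step 4. Fast linear neurons.** Let $W^\circ$ be the weights of the $m$-th null configuration, and let $F_0$ be its output as a function of the weights. The differential $\Gamma=dF_0(W^\circ)$ has range $\mathcal L_m$.

Consider the gradient flow of $\|f-F_1-\Gamma B\|^2$ in which $B$ starts at $0$ and moves $\kappa$ times faster than the active weights. The variable $B$ stays in $(\ker\Gamma)^\perp$, where $\Gamma$ is injective. The minimum over $B$ is $\|Q_m(f-F_1)\|^2$. By Lemma 3, we can fix $\kappa$ so that the value at time $t_2$ is within $\xi$ of that in Step 3.

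**Step 5. The actual network.** Multiply the second-layer weights of the null configuration by $\sqrt\kappa\,\alpha^{1-k}$. Write its first-layer weights as $\alpha W^\circ+B/\sqrt\kappa$, initialized at $B=0$. Ordinary gradient flow in these weights is $\dot B=-\kappa\nabla_B$. By homogeneity and $F_0(W^\circ)=0$, the output of these neurons is

$$\alpha\sqrt\kappa\,F_0\Big(W^\circ+\frac B{\alpha\sqrt\kappa}\Big)\longrightarrow\Gamma B\qquad(\alpha\to\infty),$$

with all derivatives, on compact sets. Give any unused neurons second-layer weight $0$.

Take $\alpha$ large, and then add to the initial weights an independent perturbation that is uniform in a sufficiently small ball. The resulting law is absolutely continuous, and the risk at time $t_2$ is within $\xi$ of the value in Step 4.

The risk is nonincreasing in time, so $R_{\mathsf{NN},N}(f;\infty)\le\bar L(U(t_1))+4\xi$. Since $\bar L\ge\bar L_*$, Step 1 concludes the proof. ∎

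#### B.2.4 Spectrum of the slices: proof of Proposition 2

By homogeneity, we may take $g$ Gaussian and $\|T\|_F^2=n$. Write $\mathbb E\|A^2\|_\circ=\eta n$. We must bound $\eta$ from below, and may assume $\eta\le1/24$.

**Step 1. Truncation.** The matrix $\Sigma=\mathbb EA^2$ has trace $n$. By Jensen's inequality and (2), $\|\Sigma-I\|_*\le2\eta n$. Let $P$ be the spectral projection of $\Sigma$ onto $[0,2]$, and let $\tilde T=T(P\cdot,P\cdot,P\cdot)$. Then

$$\|T-\tilde T\|_F^2\le3\operatorname{Tr}(\Sigma(I-P))\le6\|\Sigma-I\|_*\le12\eta n .$$

In particular $\|\tilde T\|_F^2\ge n/2$. Put $\tilde A(g)=\tilde T(g,\cdot,\cdot)$ and $\tilde\Sigma=\mathbb E\tilde A^2$. We have $\tilde\Sigma\preceq P\Sigma P\preceq2I$. By Cauchy–Schwarz,

$$\mathbb E\|\tilde A^2\|_\circ\le\eta n+\mathbb E\big[\|A-\tilde A\|_F(\|A\|_F+\|\tilde A\|_F)\big]\le8\sqrt\eta\,n .$$

**Step 2. Flat slices nearly anticommute.** For independent Gaussian vectors $g,g'$, let

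$$Y=\tilde A(g)\tilde A(g')+\tilde A(g')\tilde A(g)=\tilde A\Big(\frac{g+g'}{\sqrt2}\Big)^2-\tilde A\Big(\frac{g-g'}{\sqrt2}\Big)^2 .$$

Since $\operatorname{Tr}Y=2\langle g,\tilde\Sigma g'\rangle$, inequality (2) gives

$$\mathbb E\|Y\|_*\le2\,\mathbb E\|Y\|_\circ+\mathbb E|\operatorname{Tr}Y|\le32\sqrt\eta\,n+4\sqrt n .\tag{7}$$

**Step 3. Symmetry prevents anticommutation.** Define

$$Z^1_{ijab}=\sum_c\tilde T_{iac}\tilde T_{jbc},\qquad Z^2_{ijab}=\sum_c\tilde T_{ibc}\tilde T_{jac},\qquad Z^3_{ijab}=\sum_c\tilde T_{ijc}\tilde T_{abc}.$$

Then $\mathbb E\operatorname{Tr}Y^2=\|Z^1+Z^2\|_F^2$, and $\|Z^r\|_F^2=\operatorname{Tr}\tilde\Sigma^2\ge n/4$ for each $r$.

Permuting the indices $j,a,b$ permutes $Z^1,Z^2,Z^3$ in all possible ways. Hence the three pairwise sums have equal norms. The identity

$$\sum_{r<r'}\|Z^r+Z^{r'}\|_F^2=\sum_r\|Z^r\|_F^2+\|Z^1+Z^2+Z^3\|_F^2$$

now gives $\mathbb E\operatorname{Tr}Y^2\ge n/4$.

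The noncommutative Khintchine inequality [Buc01] states that $\mathbb E\operatorname{Tr}(\sum_ig_iA_i)^8\le105\operatorname{Tr}(\sum_iA_i^2)^4$ for symmetric matrices $A_i$. Thus $\mathbb E\operatorname{Tr}Y^4\le16\,\mathbb E\operatorname{Tr}\tilde A^8\le Cn$. By Hölder's inequality,

$$\mathbb E\|Y\|_*\ge\frac{(\mathbb E\operatorname{Tr}Y^2)^{3/2}}{(\mathbb E\operatorname{Tr}Y^4)^{1/2}}\ge cn,$$

where $c,C>0$ are absolute constants. Comparison with (7) bounds $\eta$ from below for large $n$. ∎

We next transfer this bound to the matrices $\Sigma_K$.

**Lemma 7.** *For the target $f=(f_*)_O$ and each $K\in\mathcal K$, we have $\mathbb E\operatorname{Tr}\Sigma_K=s\,d_1d_0$ and*

$$\mathbb E\|\Sigma_K\|_\circ\ge s\,d_1d\,\Big(\frac{c_0}2\sqrt\beta-3\,k!\,\beta-o(1)\Big),$$

*uniformly in $f_*$.*

*Proof.* Let $T=\nabla^kP_{\mathcal H}f_*$, and let $o_1,\dots,o_d$ be the columns of $O$. For harmonic $h\in\mathcal S_k$ we have $\|\nabla^kh\|_F^2=k!\|h\|^2$. Lemma 1(a) therefore gives

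$$\mathbb E\,T(o_{i_1},\dots,o_{i_k})^2\le k!\,s\tag{8}$$

for all indices. For distinct indices, $T(o_{i_1},\dots,o_{i_k})$ is the coefficient of $x_{i_1}\cdots x_{i_k}$ in $f$, and its second moment is exactly $s$. This proves the first claim.

Write $o_K=(o_i)_{i\in K}$ and let $A=(T(o_K,o_i,o_j))_{i,j\notin K}$. This matrix has size $n=d-k+2$, and $C_K$ is its $I_1\times I_0$ block.

**Step 1. The full slice.** Fix $i_0\in K$ and condition on $(o_i)_{i\in K\setminus\{i_0\}}$. Contract $T$ with these vectors and restrict the result to their orthogonal complement. This gives a symmetric tensor of order three, and $o_{i_0}$ is uniform on the unit sphere of that complement.

The slice of this tensor at $o_{i_0}$ is a matrix $A_+$ obtained by adding one row and one column to $A$. Proposition 2 gives $\mathbb E\|A_+^2\|_\circ\ge c_0n(n-1)s$. By (8) and Cauchy–Schwarz, $\mathbb E\|A_+^2-(A^2\oplus0)\|_*=O(d^{3/2}s)$. Also $\|A^2\oplus0\|_\circ\le\|A^2\|_\circ+2\operatorname{Tr}(A^2)/n$. Hence

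$$\mathbb E\|A^2\|_\circ\ge(c_0-o(1))\,d^2s .\tag{9}$$

**Step 2. Compression.** Let $V$ be a uniformly random $n\times d_1$ orthonormal frame, and put $\Phi(X)=\mathbb E\|V^{\mathsf T}XV\|_\circ$. This seminorm vanishes at $I$ and is invariant under orthogonal conjugation.

Diagonalize $X$, and average it over separate permutations of its top $\lfloor n/2\rfloor$ eigenvalues and of the others. The result is $\mu I+\nu\Lambda$, where $\Lambda$ is diagonal with $\lfloor n/2\rfloor$ entries $+1$ and the rest $-1$. Shifting $X$ by a median eigenvalue shows that $\nu\ge\|X\|_\circ/(n+1)$. By convexity, $\Phi(X)\ge\nu\,\Phi(\Lambda)$.

For $\beta<1/2$, Wachter's theorem [Wac80] says that the spectral distribution of $V^{\mathsf T}\Lambda V$ converges to a symmetric law with variance $\beta$, supported in $[-2\sqrt{\beta(1-\beta)},\,2\sqrt{\beta(1-\beta)}]$. The first absolute moment of this law is at least $\sqrt\beta/2$. Therefore

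$$\Phi(X)\ge\Big(\frac{\sqrt\beta}2-o(1)\Big)\frac{d_1}d\,\|X\|_\circ .$$

The law of $A$ is invariant under conjugation by $SO(n)$. With (9), this gives

$$\mathbb E\|(A^2)_{I_1,I_1}\|_\circ\ge\Big(\frac{c_0}2\sqrt\beta-o(1)\Big)s\,d_1d .$$

**Step 3. Removing the other columns.** Let $R=I_0^c\setminus K$. Then

$$(A^2)_{I_1,I_1}-\Sigma_K=A_{I_1,R}A_{I_1,R}^{\mathsf T}.$$

By (8), the expected nuclear norm of this matrix is at most $k!\,s\,d_1\cdot3\beta d$. ∎

#### B.2.5 Proof of Theorem 1

Take the initialization of Lemma 6 with $\xi=1/d$, and apply an independent Haar rotation $O$ to it. The resulting law is absolutely continuous and rotation invariant, and does not depend on the target. By Markov's inequality,

$$R_{\mathsf{NN},N}(f_*;\infty)\le\bar L_*((f_*)_O)+o_{d,\mathbb P}(1).$$

By Lemma 1(b), applied to the set (6), it suffices to bound the mean of $\bar L_*((f_*)_O)$.

Since $\mathcal L\supset\mathcal N_k$, the range of $Q$ lies in $\mathcal H$. Lemma 1(a) and (5) give, for any $K\in\mathcal K$,

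$$\mathbb E\bar L_*((f_*)_O)=s(D-\dim\mathcal L)-\frac{|\mathcal K|}2\big(\mathbb E\operatorname{Tr}\Sigma_K+\mathbb E\|\Sigma_K\|_\circ\big).$$

We insert Lemma 5(iii) and Lemma 7, and use $|\mathcal K|d_1/2=N_1$ and $d_0\ge(1-3\beta)d$. This yields

$$\mathbb E\bar L_*((f_*)_O)\le s\Big[D-Nd-N_1d\Big(\frac{c_0}2\sqrt\beta-(22+3\,k!)\beta\Big)+o(d^k)\Big].$$

Fix $\beta=\beta(k)$ so small that Lemma 5 holds and the inner parenthesis is at least $c_0\sqrt\beta/4$. By (1) and (3),

$$\mathbb E\bar L_*((f_*)_O)\le\big(1-\rho-c_k\rho(1-\rho)+o(1)\big)\|P_{\mathcal H}f_*\|^2,\qquad c_k=\frac{c_0}4\binom k3\beta^{2k-5/2}.$$

This proves the first inequality. The second follows from Proposition 1. ∎

**Remark 1 (Inhomogeneous targets).** Give each neuron a trainable bias, and let $f_*$ be any polynomial of degree at most $k$ with $\|f_*\|\le1$. Replace $\mathcal N_k$ by the span of all monomials of degree at most $k$ that involve at most $k-1$ variables. This is again the orthogonal complement of the squarefree monomials of degree $k$.

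This space is the tangent space of $O(d^{k-2})$ pairs placed at affine forms in $k-2$ variables. Indeed, a monomial of degree at most $k$ in exactly $k-1$ variables has some exponent equal to one. Start all other biases at zero. Every term containing one of them has degree less than $k$, and so lies in the new $\mathcal N_k$. The proofs of Proposition 1 and Theorem 1 then go through unchanged, with $\dim\mathcal F_{\mathsf{NT},N}\le N(d+1)+1$.

### B.3 Optimality of the gap: proof of Theorem 2

Write $f_*=G/\|G\|$, with $G$ standard Gaussian in $\mathcal H$. Let $X$ be the symmetric set of unit vectors $P_{\mathcal H}f/\|P_{\mathcal H}f\|$, where $f\in\mathcal F_{\mathsf{NN},N}$ and $P_{\mathcal H}f\ne0$. Then

$$\inf_{f\in\mathcal F_{\mathsf{NN},N}}\|f_*-f\|^2\ge1-\frac{\sup_{v\in X}\langle G,v\rangle^2}{\|G\|^2}.\tag{10}$$

For fixed $g\in\mathcal H$, the inner product $\langle g,f\rangle$ is a polynomial of degree $k+1$ in the $n=N(d+1)$ parameters $(a_i,w_i)$. By Warren's bound [GJ95], any $m\ge n$ such polynomials have at most $(8e(k+1)m/n)^n$ sign patterns. Hence the half-spaces $\{g:\langle g,v\rangle>0\}$, $v\in X$, have VC dimension $V=O_k(Nd)$.

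By Haussler's theorem [Hau95], a subfamily whose pairwise symmetric differences have probability at least $\delta$ has at most $e(V+1)(2e/\delta)^V$ members. Under the Gaussian measure, this probability is the angle between the normals divided by $\pi$. So $X$ has Euclidean covering numbers at most $e(V+1)(C/\delta)^V$, and Dudley's entropy bound gives

$$\mathbb E\sup_{v\in X}\langle G,v\rangle=O_k(\sqrt{Nd}).$$

The supremum is a $1$-Lipschitz function of $G$, so its variance is at most one. Since $\|G\|^2/D\to1$ in probability, the theorem follows from (1) and (10). ∎
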